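# How many dimensions can an exact Wasserstein mirror have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint Euclidean mirror represents a family of response distributions by points whose Euclidean distances equal the Wasserstein distances between the distributions. The consistency theory for this object assumes that it exists. We ask how many dimensions an exact mirror can fill when the responses lie in $\mathbb R^q$. We determine the answer for all $p$ and $q$ among compatible families, those for which one coupling is optimal for every pair of members. It is $q+1$ for $W_1$. It is $\max\{2,2q-1\}$ for $W_p$ when $p>1$ is not an even integer, and it is infinite when $p$ is even. Compatibility is automatic for scalar responses, and also for $p>1$ when the supports are totally disconnected. Dimension $q+1$ is attained by a Student location–scale family, the only location–scale family with an exact mirror when $p$ is not even. Dimension $2q-1$ is attained by distributions on Cantor sets. For a language model with bounded response length, a Lipschitz $W_1$ mirror has rank at most one almost everywhere.

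## 1 Introduction

Baum et al. (2026) compare language models by mapping their response distributions isometrically into Euclidean space, extending the Euclidean mirror of Athreya et al. (2025). They show that $d$ tuning parameters can be recovered consistently when the family has an exact, invertible, $d$-dimensional mirror. Their theory uses the distance $W_1$, whereas their two-parameter simulation uses $W_2$. It is therefore natural to ask for which $d$ the hypothesis can be met.

Translating a fixed distribution on $\mathbb R^q$ gives $q$ Euclidean dimensions. For $W_2$ there is no upper limit, even when $q=1$ (Kloeckner, 2010). One might expect the same for every $p$, because $W_p$ on the line is an $L^p$ distance between quantile functions, and $L^p$ contains Euclidean spaces of all dimensions. We show that this expectation fails unless $p$ is even, and we find the exact limit for compatible families.

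Section 2 gives definitions and earlier work, and Section 3 explains the method. The main results are in Section 4. Sections 5 and 6 treat explicit examples and language models, and Section 7 states what remains open. All proofs are in the appendix.

## 2 Background and setup

For $1\le p<\infty$, let $W_p(F,F')^p$ be the infimum of $\mathbb E\|Y-Y'\|^p$ over couplings of two distributions $F,F'$ on $\mathbb R^q$. A *joint Euclidean mirror* for $(F_x)_{x\in\mathcal X}$ is a continuous map $f:\mathcal X\to\mathbb R^c$ with $\|f(x)-f(x')\|=W_p(F_x,F_{x'})$. As in the definition of Baum et al. (2026), the distances must be finite, but no moment condition is imposed.

If $f(\mathcal X)$ has an interior point, as it does in their parameter recovery theorem, then reindexing the family by $f$ gives the following object.

**Definition 1 (Flat).** A *$W_p$-flat of dimension $c$ over $\mathbb R^q$* is a family $(F_x)_{x\in U}$ of distributions on $\mathbb R^q$, indexed by an open ball $U\subset\mathbb R^c$, such that $W_p(F_x,F_{x'})=\|x-x'\|$ for all $x,x'\in U$.

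By translating the index and dilating both spaces, we may take $U$ to be any ball.

**Definition 2 (Compatibility).** A family is *compatible* if there are random vectors $Y_x\sim F_x$, on one probability space, such that every pair $(Y_x,Y_{x'})$ is an optimal coupling. We write $c_p(q)$ for the supremum of the dimensions of compatible $W_p$-flats over $\mathbb R^q$.

For $p=2$, compatibility is a familiar condition in statistical optimal transport (Boissard et al., 2015; Panaretos and Zemel, 2020). Location–scale families satisfy it for every $p$.

The closest earlier work is Kloeckner (2010). He proves that the whole of $\mathbb R^{q+1}$ does not embed isometrically in the $W_2$ space over $\mathbb R^q$, although balls of every dimension do. Balogh et al. (2025) determine which entire Euclidean spaces embed for $p>1$ over Heisenberg groups. These obstructions use complete geodesics, so they do not apply to bounded parameter sets. Further Euclidean families for $W_2$ appear in Hamm et al. (2023) and Fukushi et al. (2025). The special role of even $p$ is classical for embeddings into finite-dimensional $\ell_p$ spaces (Lyubich and Vaserstein, 1993). We know of no earlier upper bound on the dimension of a bounded Wasserstein flat.

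## 3 Methodology

**Counting directions.** Suppose that a compatible flat has the form $Y_x=Y_0+Ax$ for a random $q\times c$ matrix $A$. This is always the case when $p>1$. For a constant $\kappa=\kappa(p,q)$,
$$\|h\|^p=\mathbb E\|Ah\|^p=\kappa\,\mathbb E\int_{\mathbb S^{q-1}}|A^\top\eta\cdot h|^p\,d\eta. \tag{1}$$
When $p$ is not even, this representation is essentially unique, so the row spaces of $A$ must cover almost every direction of $\mathbb R^c$.

**Using optimality.** Optimality forces $A$ to be a Lipschitz function of $Y_0\in\mathbb R^q$. The row spaces therefore cover at most $2q$ dimensions, and a curl condition removes one more when $q\ge2$. For $p=1$, the paths $x\mapsto Y_x$ need not be affine or continuous. We count their level hyperplanes instead, and show that these depend on only $q+1$ parameters.

**Building flats.** For $p>1$, optimality imposes almost nothing on a uniformly disconnected Cantor set: every displacement with a small enough Lipschitz constant is optimal. We index matrices by such a set so that their row directions have a continuous density on $\mathbb S^{2q-2}$. We then write the uniform density exactly as a countable sum of linear images of this density, and place the corresponding Cantor sets far apart.

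## 4 Theoretical results

We first record two settings in which compatibility is no restriction.

**Proposition 1.** *A $W_p$-flat over $\mathbb R^q$ is compatible, after shrinking $U$, in each of the following cases:*

1. *$q=1$;*
2. *$p>1$, and some member of the flat is purely atomic or has totally disconnected support.*

*Proof.* See Section A.2.

The first main result concerns the distance used in the existing mirror theory.

**Theorem 1.** *For every $q\ge1$, we have $c_1(q)=q+1$.*

*Proof.* See Section A.3.

Thus location and scale already provide as many dimensions as a compatible $W_1$-flat can have. For $p>1$ there can be almost twice as many.

**Theorem 2.** *Let $p>1$ and $q\ge1$. If $p$ is not an even integer, then*
$$c_p(q)=\max\{2,\,2q-1\}.$$
*For $q\ge2$ this value is attained by distributions with totally disconnected supports. If $p$ is an even integer, then $c_p(q)=\infty$.*

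*Proof.* See Sections A.4 and A.5.

The even case follows quickly from a classical identity of Hilbert and is included for completeness. Combining the three results gives statements with no compatibility hypothesis.

**Corollary 1.** *Suppose $p\ge1$ is not an even integer. The largest dimension of a $W_p$-flat over $\mathbb R$ is $2$. If $p>1$ and $q\ge2$, the largest dimension of a $W_p$-flat over $\mathbb R^q$ with totally disconnected supports is $2q-1$.*

## 5 Illustrative examples

### 5.1 Location and scale

Let $Y$ be a nonconstant random vector in $\mathbb R^q$ with $\mathbb E\|Y\|^p<\infty$. Write $F_{z,w}$ for the law of $z+wY$, where $z\in\mathbb R^q$ and $w>0$.

**Proposition 2.** *The family $(F_{z,w})$ is compatible. If $Y$ has density proportional to $(1+\|y\|^2)^{-q-p/2}$, then*
$$W_p(F_{z,w},F_{z',w'})^2=\|z-z'\|^2+(w-w')^2.$$
*Conversely, suppose that $p$ is not even and that the family, restricted to some nonempty open set of parameters, has a mirror in some $\mathbb R^c$. Then $Y$ has this density up to translation and dilation.*

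*Proof.* See Section A.6.

This is a rescaled Student distribution with $q+p$ degrees of freedom. In particular, the Gaussian family in Section 5.2 of Baum et al. (2026) has no exact $W_1$ mirror in any dimension. If the Gaussian is replaced by $t_2/\sqrt2$, their $W_2$ mirror becomes an exact $W_1$ mirror.

### 5.2 Bounded responses

Mirror estimation theory assumes light tails. Dimension $q+1$, and in some cases more, can be attained with bounded responses.

**Proposition 3.** *There is a compatible $W_p$-flat over $\mathbb R^q$, with all supports in one bounded set, of each of the following dimensions:*

1. *$q+1$, for every $p\ge1$;*
2. *$r+k$, if $p>1$, $r<q$, and there is a linear map $J:\mathbb R^k\to\mathbb R^{r\times r}$ with $J(w)^\top J(w)=\|w\|^2I$.*

*Proof.* See Section A.7.

For every $p>1$, quaternion multiplication thus gives dimension $8$ over $\mathbb R^5$, and octonion multiplication gives dimension $16$ over $\mathbb R^9$.

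## 6 Application to LLM responses

A model with a finite vocabulary and a maximum response length has finitely many possible responses. Under a fixed embedding, all its response distributions are supported on one finite set. The next observation needs no compatibility.

**Proposition 4.** *Let $\mathcal X\subset\mathbb R^d$ be open, let all $F_x$ be supported on one finite set, and let $f:\mathcal X\to\mathbb R^c$ be a locally Lipschitz $W_p$ mirror. If $p=1$, the Jacobian of $f$ has rank at most one almost everywhere. If $p>1$, then $f$ is locally constant.*

*Proof.* See Section A.8.

For such a model, the hypotheses of Theorem 3 of Baum et al. (2026) cannot hold with $d\ge2$. This does not conflict with their experiments, which concern a finite empirical distance matrix. It does mean that their temperature–weight surface can only be an approximate mirror.

## 7 Discussion

We have determined $c_p(q)$ for all $p$ and $q$. Two questions remain open.

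First, for $q\ge2$ we do not know whether an incompatible flat can exceed $c_p(q)$. Such a flat would have to lie outside the settings of Propositions 1 and 4.

Second, our construction in dimension $2q-1$ gives no control of tails, and we do not claim that its members have finite $p$th moments. The upper bounds remain valid under any moment condition, and by Proposition 3 they remain sharp when $p=1$ or $q\le2$. In the other cases, the exact answer under a moment condition is unknown.

## A Proofs of theoretical results

### A.1 Preliminaries

Constants $C$ may change from line to line, and $\mathbb B$ denotes the open unit ball of $\mathbb R^c$. We use three results from the literature.

**(F1)** A coupling of finite cost is optimal if and only if its support is *cyclically monotone*. This means that $\sum_i\|y_i'-y_i\|^p\le\sum_i\|y_i'-y_{i+1}\|^p$ for every finite cycle of pairs $(y_i,y_i')$ in the support (Villani, 2009, Theorem 5.10).

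**(F2)** If $p\ge1$ is not an even integer, a finite even measure $\sigma$ on $\mathbb S^{c-1}$ is determined by the function $h\mapsto\int|\theta\cdot h|^p\,\sigma(d\theta)$ (Neyman, 1984).

**(F3)** Let $U$ be convex, and let $Y:U\to\mathbb R^q$ have noncollinear range. Suppose $Y$ maps every open segment $]a,b[$ into $]Y(a),Y(b)[$, read as a single point when $Y(a)=Y(b)$. Then $Y=P/\ell$, where $P$ and $\ell$ are affine and $\ell>0$ on $U$ (Páles, 2012, Theorem 2).

For $p>1$, put $\Phi(v)=\|v\|^p$ and $G_v(t)=(\|v\|+t)^{p-2}t$. The following standard estimates hold with constants depending only on $p$:
$$\begin{aligned}\Phi(v+\Delta)-\Phi(v)-\nabla\Phi(v)\cdot\Delta&\asymp\|\Delta\|\,G_v(\|\Delta\|),\\ \|\nabla\Phi(v+\Delta)-\nabla\Phi(v)\|&\le C\,G_v(\|\Delta\|).\end{aligned}\tag{2}$$
The derivative of $\log G_v$ with respect to $\log t$ lies between $1$ and $p-1$. Hence $G_v$ is increasing, and
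$$G_v(\lambda t)\le\max\{\lambda,\lambda^{p-1}\}\,G_v(t).\tag{3}$$

The next lemma is a case of Mather's shortening principle (Villani, 2009, Chapter 8).

**Lemma 1.** *Let $p>1$. If $(y-u,y+u)$ and $(y'-u',y'+u')$ belong to a cyclically monotone set, then $\|u-u'\|\le C_p\|y-y'\|$.*

*Proof.* Put $v=u+u'$, $b=u-u'$ and $\Delta=y-y'$. Monotonicity says that $\Phi(v+b)+\Phi(v-b)\le\Phi(v+\Delta)+\Phi(v-\Delta)$. Subtracting $2\Phi(v)$ and using (2) gives $\|b\|G_v(\|b\|)\le C\|\Delta\|G_v(\|\Delta\|)$. The claim follows because $G_v$ is increasing. ∎

### A.2 Proof of Proposition 1

For $q=1$, evaluate all the quantile functions at one uniform random variable.

In the second case, let $F_0$ be the given member, and take $U=3\mathbb B$. Fix $x,x'\in\mathbb B$. Join an optimal coupling $(Y,Y^+)$ of $(F_x,F_{x'})$ to an optimal coupling $(Y^-,Y)$ of $(F_{2x-x'},F_x)$, with $Y^\pm$ conditionally independent given $Y$. Then
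$$2\|x-x'\|\le\|Y^+-Y^-\|_{L^p}\le\|Y^+-Y\|_{L^p}+\|Y-Y^-\|_{L^p}=2\|x-x'\|.$$
So $(Y^-,Y^+)$ is optimal, and strict convexity gives $Y^+-Y=Y-Y^-$. By conditional independence, this vector is a function of $Y$, and by Lemma 1 the function is $C_p$-Lipschitz.

The second coupling can be held fixed, so the first is unique. It is therefore induced by a Lipschitz map $T_{x,x'}$ between the supports, with inverse $T_{x',x}$.

These maps depend continuously on $(x,x')$. To see this, let $(x_k,x_k')\to(x,x')$, and extend the maps $T_{x_k,x_k'}$ to $\mathbb R^q$ with a common Lipschitz constant. By tightness they are locally uniformly bounded. Any locally uniform subsequential limit transports $F_x$ to $F_{x'}$ at cost at most $\|x-x'\|^p$, so it equals $T_{x,x'}$ on $\operatorname{supp}F_x$.

Consequently, for $y\in\operatorname{supp}F_0$,
$$t\longmapsto T_{tx',0}\,T_{tx,tx'}\,T_{0,tx}(y),\qquad 0\le t\le1,$$
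is a continuous path in $\operatorname{supp}F_0$ starting at $y$. If $y$ is an atom, the path stays in the countable set of atoms. Under either hypothesis it is therefore constant for $F_0$-almost every $y$. Thus $T_{x,x'}T_{0,x}=T_{0,x'}$ almost surely, and $Y_x=T_{0,x}(Y_0)$ is a compatible coupling on $\mathbb B$. ∎

### A.3 Proof of Theorem 1

Proposition 2 gives $c_1(q)\ge q+1$. Suppose, for a contradiction, that there is a compatible $W_1$-flat with $c\ge q+2$.

Let $D=U\cap\mathbb Q^c$, and regard the coupling as a random map $Y:D\to\mathbb R^q$. Along a segment, the triangle inequality is an equality in expectation. Hence, almost surely,
$$Y(x)\in[Y(a),Y(b)]\quad\text{whenever }a,b,x\in D\text{ and }x\in[a,b].\tag{4}$$
By induction, $Y$ maps the rational points of a rational polytope into the convex hull of the images of its vertices. After shrinking $U$, we may therefore assume that $Y$ is almost surely bounded.

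Call a bounded element of the support of the law of $Y$ in $(\mathbb R^q)^D$ a *path*. Every path satisfies (4). By (F1), any two paths $Y,Y'$ satisfy, for all $a,b\in D$,
$$\|Y(b)-Y(a)\|+\|Y'(b)-Y'(a)\|\le\|Y(b)-Y'(a)\|+\|Y'(b)-Y(a)\|.\tag{5}$$

For a path $Y$, a unit vector $e$ and $s\in\mathbb R$, the subsets $\{e\cdot Y>s\}$ and $\{e\cdot Y\le s\}$ of $D$ have disjoint convex hulls. This is because two rational polytopes that meet have a rational point in common. When both subsets are nonempty, they are separated by a unique hyperplane $\Pi(Y,e,s)$, which meets $U$. We call it a *level hyperplane*, and call the side of $\{e\cdot Y>s\}$ positive. For fixed $Y$ and $e$ the positive sides are nested within $U$, so two such hyperplanes that meet in $U$ coincide.

**Step 1: level hyperplanes are uniformly distributed.** This is a uniqueness statement for Crofton measures (compare Alexander, 1988). Let $m$ be the image of $\kappa\,\mathbb P(dY)\,de\,ds$ under $\Pi$, where $\kappa\int|e\cdot v|\,de=\|v\|$. For $a,b\in D$,
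$$m\{\Pi\text{ strictly separates }a,b\}\le\|a-b\|\le m\{\Pi\text{ meets }[a,b]\}.$$
A hyperplane meeting the interior of a rational polytope strictly separates two of its vertices. So $m$ is finite on the hyperplanes meeting a compact subset of $U$, and vanishes on those through any given point of $U$. It follows that $m\{\Pi\text{ meets }[a,b]\}=\|a-b\|$ for all $a,b\in U$.

Take $b=a+th$, integrate in $a$ against a nonnegative $\chi\in C_c(U)$, divide by $t$, and let $t\downarrow0$. Writing $\pm\theta_\Pi$ for the unit normals, we obtain
$$\|h\|\int\chi=\int|\theta_\Pi\cdot h|\Big(\int_\Pi\chi\Big)\,m(d\Pi).$$
The suitably normalized motion-invariant measure $m_0$ on hyperplanes satisfies the same identity.

Consider $m(d\Pi)\,\mathcal H^{c-1}|_{\Pi\cap U}(dx)$ as a measure in the variables $(x,\pm\theta_\Pi)$. Applying (F2) for each $\chi$ shows that it is unchanged when $m$ is replaced by $m_0$. These variables determine $\Pi$. Hence $m=m_0$ on the $c$-dimensional manifold of hyperplanes meeting $U$.

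**Step 2: every path has collinear range or is of the form $P/\ell$ in (F3).** Suppose first that $Y$ has no continuous extension to $U$. Then some $e\cdot Y$ has different lower and upper limits at a point of $U$. Two levels $s<s'$ strictly between these limits have hyperplanes through that point, and hence the same hyperplane $\Pi$. Since $Y$ is bounded, $e'\cdot Y$ also jumps across $\Pi$ for every $e'$ near $e$.

Let $\alpha$ be the infimum of $e'\cdot Y$ on the open positive side of $\Pi$. For $t>\alpha$, either $\{e'\cdot Y>t\}$ is empty, or $\Pi(Y,e',t)\ne\Pi$. In the latter case, nesting places $\Pi\cap U$ strictly on the negative side of $\Pi(Y,e',t)$. Thus $e'\cdot Y\to\alpha$ as any point of $\Pi\cap U$ is approached from the positive side.

Varying $e'$, and arguing symmetrically on the other side, shows that $Y$ has constant one-sided limits $y^+\ne y^-$ along $\Pi\cap U$. Applying (4) to segments that cross $\Pi$ puts the range of $Y$ on the line through $y^+$ and $y^-$.

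Now suppose that $Y$ extends continuously and has noncollinear range. Then (4) holds throughout $U$. To apply (F3), we must exclude $Y(x)=Y(a)\ne Y(b)$ with $x\in\,]a,b[$.

Suppose this occurs. Choose $a'$ with $Y(a),Y(b),Y(a')$ noncollinear, and replace $a'$ by the point of $[b,a']$ nearest to $b$ with the same image. For $b'\in\,]b,a'[$, the point $[x,a']\cap[a,b']$ is mapped into
$$[Y(a),Y(a')]\cap[Y(a),Y(b')]=\{Y(a)\}.$$
This point tends to $a'$ as $b'\to a'$, which contradicts continuity.

**Step 3: charts.** A *chart of rank $r\ge1$* is a pair $(y,L)$ with the following properties:

- $y\in\mathbb R^q$ has at least $r-1$ rational coordinates;
- $L:\mathbb R^c\to\mathbb R^q$ is affine, has rank $r$, and has a zero in $U$;
- some path satisfies $Y(x)\in y+[1,\infty)L(x)$ for all $x\in D$ with $L(x)\ne0$.

We claim that $m$-almost every hyperplane contains the zero set of $L$ for some chart $(y,L)$.

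Let $Y=P/\ell$, let $r$ be the affine dimension of its range, and let $\Pi=\Pi(Y,e,s)$. For $x_0\in\Pi\cap U$, put $y=Y(x_0)$ and $L=(P-\ell y)/\sup_U\ell$. The last two properties hold, and $\Pi=\{e\cdot L=0\}$. The derivative of $Y|_{\Pi\cap U}$ has rank $r-1$, so $x_0$ can be chosen to make $r-1$ coordinates of $y$ rational.

If the range is collinear, write $Y(x)=y_0+u(x)v$ with $u$ scalar and $v$ a unit vector. Let $V(t)$ be the volume of the convex hull of $\{u>t\}$. This function is bounded and monotone. So, for almost every $t$, there is a $K$ with $|V(t')-V(t)|\le K|t'-t|$ for all $t'$.

Fix such a $t$ with level hyperplane $\Pi$, and take $x\in D\setminus\Pi$. The cone with apex $x$ and base $\Pi\cap U$ has volume $\operatorname{dist}(x,\Pi)\,\mathcal H^{c-1}(\Pi\cap U)/c$. By convexity, the interior of this cone changes sides as the level moves from $t$ to any value beyond $u(x)$. Hence $|u(x)-t|\ge\gamma\operatorname{dist}(x,\Pi)$ for some $\gamma>0$ independent of $x$. We obtain a chart of rank one by taking $y=y_0+tv$ and letting $L$ be $\gamma v$ times the signed distance to $\Pi$. This proves the claim.

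**Step 4: comparing two charts.** Let $(y,L)$ and $(y',L')$ be charts, with $L(x)=0$ and $L'(x')=0$. Suppose that $a=x-\varepsilon(x'-x)$ and $b=x'+\varepsilon(x'-x)$ lie in $U$, where $\varepsilon>0$. Suppose also that
$$u=L(x'),\qquad u'=-L'(x)$$
are nonzero, and denote their directions by $\hat u,\hat u'$.

Apply (5) at rational points tending to $a$ and $b$, and pass to a convergent subsequence. We obtain (5) for two oriented segments containing $[y-\varepsilon u,y+\varepsilon u]$ and $[y'-\varepsilon u',y'+\varepsilon u']$. By the triangle inequality, (5) passes to subsegments. Using the centered subsegments of half-length $\tau=\varepsilon\min\{\|u\|,\|u'\|\}$ gives
$$4\tau\le\sum_\pm\|\tau(\hat u+\hat u')\pm(y-y')\|\le2\big(\tau^2\|\hat u+\hat u'\|^2+\|y-y'\|^2\big)^{1/2}.$$
The parallelogram identity now yields
$$\varepsilon\min\{\|u\|,\|u'\|\}\,\|\hat u-\hat u'\|\le\|y-y'\|.\tag{6}$$

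**Step 5: counting hyperplanes.** After permuting coordinates and making a rational translation, a chart of rank $r$ can be written as
$$L(x_1,x_2)=B(x_1-\alpha-Nx_2),\qquad(x_1,x_2)\in\mathbb R^r\times\mathbb R^{c-r},$$
with $B$ injective and $(\alpha,0)\in U$.

Sort the charts into countably many classes. Within a class we fix $r$, the coordinate system, the positions and values of $r-1$ rational coordinates of $y$, and an integer $K$ such that:

- the singular values of $B$ lie in $[1/K,K]$, and $\|N\|\le K$;
- the points $(\alpha+Nz,z)$ with $\|z\|\le1/K$ are at distance at least $1/K$ from the complement of $U$.

Constants below depend only on the class. For two charts in one class, put $g(z)=\alpha'-\alpha+(N'-N)z$, and let $z^*$ maximize $\|g\|$ on the ball $\|z\|\le1/K$. Take $x=(\alpha+Nz^*,z^*)$ and $x'=(\alpha'+N'z,z)$ in Step 4. Then $u=Bg(z)$ and $u'=B'g(z^*)$, so $\|u\|\le K^2\|u'\|$.

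By (6), or trivially if $u=0$, the vector $Bg(z)$ is within $C\|y-y'\|$ of the fixed ray $[0,\infty)u'$ for every $z$ in the ball. Any unit vector $\eta\in\mathbb R^r$ equals $B^\top e$ for some $e$ with $\|e\|\le K$. So one of the two affine functions $\pm\eta\cdot g$ is at least $-C\|y-y'\|$ on the whole ball. This bounds its slope:
$$\|(N'-N)^\top\eta\|\le C\big(|\eta\cdot(\alpha'-\alpha)|+\|y-y'\|\big).\tag{7}$$

A hyperplane containing $\{L=0\}$ has the form $\{\eta\cdot x_1-\xi\cdot x_2=t\}$, with $\|\eta\|=1$, $\xi=N^\top\eta$ and $t=\eta\cdot\alpha$. Since $\alpha$ and $N$ are bounded, (7) shows that within a class $\xi$ is a Lipschitz function of $(\eta,t,y)$. These variables range in a manifold of dimension
$$(r-1)+1+(q-r+1)=q+1.$$
By Step 3, $m$ is carried by a set of Hausdorff dimension at most $q+1<c$. This contradicts Step 1. ∎

### A.4 Proof of Theorem 2: upper bound

Let $p>1$ not be even, and take a compatible flat on $U=2\mathbb B$. The map $x\mapsto Y_x-Y_0$ is an isometry into a strictly convex $L^p$ space, so it is affine. Thus $Y_x=Y_0+Ax$ almost surely.

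Apply Lemma 1 to the couplings $(Y_{-h},Y_h)$ with $\|h\|\le1$. It shows that the support of $(Y_0,A)$ is the graph of a Lipschitz function $A(y)$ on a closed set $S\subset\mathbb R^q$. Extend $A$ to a Lipschitz function on $\mathbb R^q$, and put
$$\Psi(y,\eta)=A(y)^\top\eta,\qquad(y,\eta)\in\mathbb R^q\times\mathbb R^q.$$
By (1) and (F2), the direction of $A^\top\eta$, weighted by $\|A^\top\eta\|^p$, is uniform on $\mathbb S^{c-1}$. So the cone $\Psi(S\times\mathbb R^q)$ has full Lebesgue measure in $\mathbb R^c$. As $\Psi$ is locally Lipschitz, $c\le2q$.

It remains to exclude $c=2q$ when $q\ge2$. By the area formula, it suffices to show that $D\Psi(y,\eta)$ is singular whenever $y$ is a Lebesgue density point of $S$ at which $A$ is differentiable. This is clear if $A(y)$ has rank less than $q$, so suppose its rank is $q$. Let $M_h$ be the $q\times q$ Jacobian of $A(\cdot)h$ at $y$. It is linear in $h$.

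Fix $h$ with $\|h\|\le1$ and $v=A(y)h\ne0$, and put $H=\nabla^2\Phi(v)$. For any finite cycle $(z_i)$ in $\mathbb R^q$, density provides points $y_i=y+\varepsilon z_i+o(\varepsilon)$ in $S$. Expanding the cyclical monotonicity inequality for the pairs $(y_i,y_i+A(y_i)h)$ to order $\varepsilon^2$ gives
$$\sum_iHM_hz_i\cdot(z_i-z_{i+1})+\tfrac12\sum_i(z_i-z_{i+1})^\top H(z_i-z_{i+1})\ge0.$$
Subdivide a closed polygon ever more finely, in each of its two orientations. The second sum tends to zero, so $\oint HM_hz\cdot dz=0$. Hence $HM_h$ is symmetric. Equivalently,
$$(I+(p-2)ee^\top)M_h\ \text{ is symmetric, where }e=v/\|v\|.\tag{8}$$
By homogeneity, (8) holds whenever $A(y)h\ne0$.

Let $h_0\in\ker A(y)$. Given any unit vector $e$, choose $k$ with $A(y)k=e$, apply (8) to $h_0+tk$, and let $t\downarrow0$. Thus $(I+(p-2)ee^\top)M_{h_0}$ is symmetric for every $e$.

Summing over an orthonormal basis shows that $(q+p-2)M_{h_0}$, and hence $M_{h_0}$, is symmetric. Since $p\ne2$, every $ee^\top M_{h_0}$ is then symmetric, so every $e$ is an eigenvector. Therefore $M_{h_0}=\lambda(h_0)I$ for a linear functional $\lambda$ on $\ker A(y)$.

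This kernel has dimension $q\ge2$, so it contains some $h_0\ne0$ with $\lambda(h_0)=0$. This vector is orthogonal to the range of $D\Psi(y,\eta)$, because
$$h_0\cdot D\Psi(y,\eta)[\dot y,\dot\eta]=\eta\cdot M_{h_0}\dot y+\dot\eta\cdot A(y)h_0=0.\qquad∎$$

### A.5 Proof of Theorem 2: constructions

A *block of radius $R$* is a random affine family $Y_x=Y_0+Ax$, $x\in\mathbb B$, such that $\|Y_x\|\le R$ and every $(Y_x,Y_{x'})$ is optimal. Its *cost* is the function $\Lambda(h)=\mathbb E\|Ah\|^p$.

**Lemma 2.** *Let $p\ge1$. Suppose countably many blocks, with costs $\Lambda_i$ and radii $R_i>0$, satisfy $\sum_ia_i\Lambda_i(h)=\|h\|^p$ for some $a_i>0$. Then there is a compatible flat of dimension $c$. If $\sum_i(a_iR_i^p)^{1/(p+1)}<\infty$, its supports can be placed in one bounded set.*

*Proof.* Choose probabilities $w_i>0$. Dilate block $i$ by $(a_i/w_i)^{1/p}$, and call its new radius $R_i'$. Translate the blocks into balls $B(o_i,R_i')$, arranged in order along a half-line, such that the balls $B(o_i,3R_i')$ are disjoint. Selecting block $i$ with probability $w_i$ gives a coupling of cost $\|x-x'\|^p$.

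In any competing coupling, equal masses leave and enter ball $i$, and the departing mass travels at least $2R_i'$. Matching these two masses inside the ball does not increase the cost. After doing this for every $i$, optimality of the blocks shows that our coupling is optimal.

For the last assertion, take $w_i$ proportional to $(a_iR_i^p)^{1/(p+1)}$. Then $\sum_iR_i'<\infty$. ∎

For even $p$, Carathéodory's theorem turns the spherical average of $(\theta\cdot h)^p$ into Hilbert's identity $\|h\|^p=\sum_ia_i(\theta_i\cdot h)^p$, with finitely many $a_i>0$. Applying Lemma 2 to the deterministic blocks $Y_x=(\theta_i\cdot x)e_1$ gives $c_p(q)=\infty$. For other $p$, the case $q=1$ follows from Proposition 2. We need two more lemmas for $q\ge2$.

Fix an integer $n\ge1$ and put $\beta=1/(4n)$. For a finite alphabet $\Sigma$, give $\Sigma^{\mathbb N}$ the metric $\rho(\omega,\tilde\omega)=\beta^j$, where $j$ is the length of the longest common prefix. The freedom to prescribe gradients on fractal sets goes back to Whitney (1935), and parametrizing by ultrametric spaces follows Keleti et al. (2014).

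**Lemma 3.** *Let $p>1$ and $|\Sigma|\le n^q$. For any Lipschitz $A:\Sigma^{\mathbb N}\to\mathbb R^{q\times c}$ and any probability measure on $\Sigma^{\mathbb N}$, there is a block of cost $\mathbb E\|Ah\|^p$ and radius at most $C_{p,q,n}(\|A\|_\infty+\operatorname{Lip}A)$. Its members have totally disconnected supports.*

*Proof.* We may assume $A\not\equiv0$. Identify $\Sigma$ with a subset of $\{0,\dots,n-1\}^q$, and put $\iota(\omega)=\sum_{i\ge0}\beta^i\omega_{i+1}$. Then
$$\tfrac34\rho(\omega,\tilde\omega)\le\|\iota(\omega)-\iota(\tilde\omega)\|\le C\rho(\omega,\tilde\omega).$$
For a small $\varepsilon\le1/4$, set $K=(\|A\|_\infty+\operatorname{Lip}A)/\varepsilon$ and $Y_x=K\iota+Ax$.

Fix $x,x'\in\mathbb B$, and write $y=Y_x$, $v=A(x'-x)$ and $\xi=\nabla\Phi\circ v$. Increments of $y$ are comparable to $K\rho$, so its image is compact and totally disconnected. Increments of $v$ are at most $2\varepsilon K\rho$.

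Let $\omega^j$ consist of the first $j$ letters of $\omega$, followed by a fixed letter repeated forever. Define
$$\varphi(\omega)=\sum_{j\ge0}\xi(\omega^j)\cdot\big(y(\omega^{j+1})-y(\omega^j)\big).$$
Suppose $\rho(\omega,\tilde\omega)=\beta^J$, and put $\Delta=y(\omega)-y(\tilde\omega)$. In $\varphi(\omega)-\varphi(\tilde\omega)$, the terms with $j<J$ cancel. The remaining increments of $y$ have signed sum $\Delta$ and total length at most $C\|\Delta\|$. All the remaining values of $\xi$ are taken at points within $\beta^J$ of $\omega$. By (2),
$$|\varphi(\omega)-\varphi(\tilde\omega)-\xi(\omega)\cdot\Delta|\le C\|\Delta\|\,G_{v(\omega)}(C\varepsilon\|\Delta\|).$$
For $\varepsilon$ small in terms of $p,q,n$, estimates (2) and (3) therefore give
$$\Phi\big(y(\omega)+v(\omega)-y(\tilde\omega)\big)-\Phi\big(v(\omega)\big)\ge\varphi(\omega)-\varphi(\tilde\omega).$$
Summing around a cycle proves cyclical monotonicity, and (F1) gives optimality. ∎

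The next lemma uses the spatially independent martingale method of Shmerkin and Suomala (2018). We include the proof of the form we need.

**Lemma 4.** *There is a Lipschitz map $X:\{1,\dots,8n\}^{\mathbb N}\to\mathbb R^q$ such that, under the uniform measure, $\eta\cdot X$ has a density $g(\eta,t)$ that is jointly continuous on $\mathbb S^{q-1}\times\mathbb R$.*

*Proof.* Attach to the nonempty finite words $w$ independent vectors $\zeta_w$ with a common smooth radial density supported in the unit ball. Put $X(\omega)=\sum_{i\ge1}\beta^i\zeta_{\omega_1\dots\omega_i}$, which is Lipschitz. Write $X_w$ for the partial sum along $w$.

For fixed $\omega$, let $\psi$ be the density of $\eta\cdot X(\omega)$ with respect to the randomness of the $\zeta_w$. It is smooth, compactly supported, and independent of $\eta$ and $\omega$. Since $8n\beta=2$, the function
$$g_j(\eta,t)=2^{-j}\sum_{|w|=j}\psi\big(\beta^{-j}(t-\eta\cdot X_w)\big)$$
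is a probability density in $t$. For every realization of the $\zeta_w$, it converges weakly to the law of $\eta\cdot X$ under the uniform measure.

Conditionally on the first $j$ generations, $g_{j+1}(\eta,t)$ is a sum of independent terms in $[0,C2^{-j}]$ with total mean $g_j(\eta,t)$. Bernstein's inequality gives, at each $(\eta,t)$,
$$\mathbb P\big\{|g_{j+1}-g_j|>2^{-j/3}(1+g_j)\big\}\le2\exp(-2^{j/3}/C).$$
Both functions vanish for $|t|>1$ and are $C\beta^{-2j}$-Lipschitz. Take a union bound over a $\beta^{3j}$-net of $\mathbb S^{q-1}\times[-1,1]$ with at most $C\beta^{-3jq}$ points. By the Borel–Cantelli lemma, almost surely, for all large $j$,
$$\|g_{j+1}-g_j\|_\infty\le C2^{-j/3}(1+\|g_j\|_\infty).$$
So $(g_j)$ is bounded and converges uniformly. Fix one such realization. ∎

**The construction for $c=2q-1$.** Let $q\ge2$ and $n=8^{q-1}$. Take $\Sigma=\{1,\dots,8n\}^{q-1}$, so that $|\Sigma|=n^q$, and give $\Sigma^{\mathbb N}$ the uniform measure. Let $M$ be the $q\times(q-1)$ matrix whose columns are the resulting independent copies of $X$. Put $A=[\,I\ \ M\,]$ and $\Lambda(h)=\mathbb E\|Ah\|^p$. By Lemma 3, $h\mapsto\Lambda(Th)$ is the cost of a block for every invertible $c\times c$ matrix $T$.

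For uniform $\eta$, the vector $A^\top\eta=(\eta,M^\top\eta)$ has the continuous, compactly supported density $\prod_ig(\eta,t_i)$ on the cylinder $\mathbb S^{q-1}\times\mathbb R^{q-1}$. Applying $T^\top$ and projecting radially maps this cylinder diffeomorphically onto an open subset of $\mathbb S^{c-1}$. The second equality in (1) therefore gives
$$\Lambda(Th)=\int_{\mathbb S^{c-1}}|\theta\cdot h|^p\,\sigma_T(\theta)\,d\theta$$
for some nonnegative, even, continuous function $\sigma_T$. Here $d\theta$ is the uniform probability measure.

We claim that every positive, even, continuous function $R$ is a uniform limit of finite positive combinations of the $\sigma_T$. Take $T=\operatorname{diag}(1,\delta,\dots,\delta)$, and normalize $\sigma_T$ to a probability density $k_\delta$. As $\delta\to0$, it concentrates at $\pm e_1$. With $dO$ denoting Haar probability measure, it follows that
$$\int_{SO(c)}R(Oe_1)\,k_\delta(O^{-1}\theta)\,dO\longrightarrow R(\theta)$$
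uniformly in $\theta$. For fixed $\delta$, continuity of $k_\delta$ makes the integral a uniform limit of Riemann sums. Each function $k_\delta(O^{-1}\cdot)$ is a positive multiple of $\sigma_{TO^{-1}}$, which proves the claim.

Let $R_0$ be the constant with $\int|\theta\cdot h|^pR_0\,d\theta=\|h\|^p$. Given $R_j>0$, choose a combination $S_j$ within $\frac18\min R_j$ of $\frac34R_j$, and put $R_{j+1}=R_j-S_j$. Then $R_{j+1}$ is even and continuous, and $\frac18R_j\le R_{j+1}\le\frac38R_j$. So $R_0=\sum_jS_j$.

Consequently $\|h\|^p=\sum_ia_i\Lambda(T_ih)$ for countably many $a_i>0$ and invertible $T_i$. Lemma 2 gives a compatible flat of dimension $2q-1$. Each support consists of separated, totally disconnected compact sets and at most one further limit point, so it is totally disconnected. ∎

### A.6 Proof of Proposition 2

We first show that $(z+wY,\,z'+w'Y)$ is optimal. If $w=w'$, this follows from Jensen's inequality. Otherwise, choose $y_0$ with $z+wy_0=z'+w'y_0$. The triangle inequality through the point mass at this common value gives $W_p\ge|w-w'|\,\|Y-y_0\|_{L^p}$, which the coupling attains. Hence the family is compatible, and
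$$W_p(F_{z,w},F_{z',w'})=\|z-z'+(w-w')Y\|_{L^p}.\tag{9}$$

Let $Y^*$ have the stated density. We use a classical conformal identity (Lieb, 1983; Li, 2004). Inverse stereographic projection $\pi:\mathbb R^q\to\mathbb S^q$ carries $(1+\|y\|^2)^{-q}dy$ to a multiple of surface measure, and
$$\|\pi(z)-\pi(y)\|=\frac{2\|z-y\|}{\sqrt{(1+\|z\|^2)(1+\|y\|^2)}}.$$
So $\mathbb E\|z-Y^*\|^p/(1+\|z\|^2)^{p/2}$ is a constant multiple of $\int\|\pi(z)-\theta\|^pd\theta$, which does not depend on $z$. Letting $\|z\|\to\infty$ shows that the ratio is $1$. Symmetry, homogeneity and (9) give the distance formula.

Conversely, a mirror restricts to an isometry from an open convex set, with the norm in (9), into Euclidean space. Strict convexity of the target makes it affine, so the squared norm is a quadratic form. This form equals $\|z\|^2$ at $w=0$, and is therefore $\|z+wb\|^2+\sigma^2w^2$ for some $b$ and some $\sigma>0$.

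Replace $Y$ by $(Y-b)/\sigma$. Then $\mathbb E\|z+wY\|^p=\mathbb E\|z+wY^*\|^p$ for all $(z,w)$. Let $\eta$ be independent and uniform on $\mathbb S^{q-1}$. Radial projection is injective on $\mathbb S^{q-1}\times\mathbb R$, so (1) and (F2) show that $(\eta,\eta\cdot Y)$ and $(\eta,\eta\cdot Y^*)$ have the same law. The characteristic functions of $Y$ and $Y^*$ thus agree almost everywhere, and hence everywhere. ∎

### A.7 Proof of Proposition 3

Let $Y^*$ be as above. For $j\ge0$, put $E_j=\{2^j\le1+\|Y^*\|<2^{j+1}\}$ and $a_j=\mathbb P(E_j)\le C2^{-j(q+p)}$. Conditionally on $E_j$, the family $z+(2+w)Y^*$, with $(z,w)\in\mathbb B$, is a block of radius $R_j\le C2^j$. The costs, weighted by $a_j$, sum to $\|(z,w)\|^p$. Since $a_jR_j^p\le C2^{-jq}$, Lemma 2 proves part 1.

For part 2, take the corresponding Student vector $Y^*$ in $\mathbb R^r\subset\mathbb R^q$, and define the random linear map $A(z,w)=z+J(w)Y^*$ on $\mathbb R^{r+k}$. As $J(w)Y^*$ has the law of $\|w\|Y^*$, we have $\mathbb E\|Ah\|^p=\|h\|^p$.

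Take $n=4^q$, so that $(4n)^r\le n^q$. Expansion in base $4n$ gives a $C2^j$-Lipschitz map from $\Sigma^{\mathbb N}$, with $|\Sigma|=(4n)^r$, onto the cube $[-2^{j+1},2^{j+1}]^r$. Lift the conditional law of $Y^*$ given $E_j$ through this map. Lemma 3 gives a block of cost $\mathbb E(\|Ah\|^p\mid E_j)$ and radius at most $C2^j$. Now $a_jR_j^p\le C2^{-jr}$, and Lemma 2 applies. ∎

### A.8 Proof of Proposition 4

On a fixed finite set, Kantorovich duality gives $W_1(F,F')=\|F-F'\|_*$, where the norm $\|\cdot\|_*$ is a maximum of finitely many linear functionals.

For $p=1$, both $f$ and $x\mapsto F_x$ are locally Lipschitz. By Rademacher's theorem, at almost every $x$ both are differentiable, and then $\|Df(x)h\|=\|DF_x\,h\|_*$ for all $h$. The left side can be a maximum of finitely many linear functionals only if $Df(x)$ has rank at most one.

For $p>1$, let $\delta$ be the smallest distance between two points of the set. Then
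$$\|F_x-F_{x'}\|_*\le\delta^{1-p}\,W_p(F_x,F_{x'})^p=O(\|x-x'\|^p).$$
So $x\mapsto F_x$ has zero derivative, and $f$ is locally constant. ∎

## References

Alexander, R. (1988) Zonoid theory and Hilbert's fourth problem. *Geometriae Dedicata*, **28**, 199–211.

Athreya, A., Lubberts, Z., Park, Y. and Priebe, C. (2025) Euclidean mirrors and dynamics in network time series. *Journal of the American Statistical Association*, **120**, 1025–1036.

Balogh, Z. M., Titkos, T. and Virosztek, D. (2025) Isometries and isometric embeddings of Wasserstein spaces over the Heisenberg group. *Revista Matemática Iberoamericana*, **41**, 2055–2084.

Baum, M., Acharyya, A., Chen, T., Athreya, A., Park, Y., Sanna Passino, F., Priebe, C. E. and Lubberts, Z. (2026) Recovering manifold structure in LLM responses through a joint Euclidean mirror. *arXiv:2604.07011*.

Boissard, E., Le Gouic, T. and Loubes, J.-M. (2015) Distribution's template estimate with Wasserstein metrics. *Bernoulli*, **21**, 740–759.

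Fukushi, A., Nakanishi-Ohno, Y. and Matsuda, T. (2025) Flatness of location-scale-shape models under the Wasserstein metric. *arXiv:2511.09959*.

Hamm, K., Henscheid, N. and Kang, S. (2023) Wassmap: Wasserstein isometric mapping for image manifold learning. *SIAM Journal on Mathematics of Data Science*, **5**, 475–501.

Keleti, T., Máthé, A. and Zindulka, O. (2014) Hausdorff dimension of metric spaces and Lipschitz maps onto cubes. *International Mathematics Research Notices*, **2014**, 289–302.

Kloeckner, B. (2010) A geometric study of Wasserstein spaces: Euclidean spaces. *Annali della Scuola Normale Superiore di Pisa, Classe di Scienze*, **9**, 297–323.

Li, Y. Y. (2004) Remark on some conformally invariant integral equations: the method of moving spheres. *Journal of the European Mathematical Society*, **6**, 153–180.

Lieb, E. H. (1983) Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. *Annals of Mathematics*, **118**, 349–374.

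Lyubich, Y. I. and Vaserstein, L. N. (1993) Isometric embeddings between classical Banach spaces, cubature formulas, and spherical designs. *Geometriae Dedicata*, **47**, 327–362.

Neyman, A. (1984) Representation of $L_p$-norms and isometric embedding in $L_p$-spaces. *Israel Journal of Mathematics*, **48**, 129–138.

Páles, Z. (2012) Characterization of segment and convexity preserving maps. *arXiv:1212.1268*.

Panaretos, V. M. and Zemel, Y. (2020) *An Invitation to Statistics in Wasserstein Space*. Springer.

Shmerkin, P. and Suomala, V. (2018) Spatially independent martingales, intersections, and applications. *Memoirs of the American Mathematical Society*, **251**, no. 1195.

Villani, C. (2009) *Optimal Transport: Old and New*. Springer.

Whitney, H. (1935) A function not constant on a connected set of critical points. *Duke Mathematical Journal*, **1**, 514–517.
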